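# Alignment Can Cause Forgetting: A Step-Size Threshold for SPFL with GLAM on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential updates with parallel aggregation (SPFL) starts one training chain at each client of a ring and averages the chains. To limit forgetting, Liang et al. add a Global-Local Alignment Module (GLAM). It pulls predictions toward the global model with weight $\rho$ and toward the previous client's model with weight $\tau$. Their convergence theory leaves this module out.

We determine how far such a theory can go for binary logistic regression on separable data in the unit ball, with $M$ clients, $K$ full-batch local steps and step size $\eta$. If $\eta K(M\rho+\tau)\le 1/10$, SPFL reaches zero training error from every initialization. Without GLAM, this covers every $\eta$ and $K$.

Suppose instead that the same quantity exceeds a large absolute constant, times a squared logarithm if a nonzero weight is tiny. Then, for even $M$ and $\eta\le1/(1+\rho+\tau)$, there is a separable planar dataset on a fixed ring for which SPFL converges to a classifier that is **wrong on every training example**. This happens from zero and from an open set of perfect classifiers. We also give matching bounds on the number of rounds that GLAM costs when $\rho+\tau/M\ge1$. The results extend to parallel training with distillation from the global model.

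## 1 Introduction

Federated Learning (FL) trains one model on data held by separate clients. Parallel FL (PFL) averages locally trained models, while Sequential FL (SFL) hands one model from client to client. Liang et al. [1] combine the two in SPFL and prove convergence for effective step sizes of order at most $1/L$, where $L$ is the smoothness constant.

For domain shift they add GLAM, which distills from two teachers on the current client's data. GLAM is part of their Algorithm 1 but not of their Theorem 1. It looks harmless, since both of its gradients vanish when the student agrees with its teachers. This leads to our question: **how far can a convergence guarantee for SPFL be extended once GLAM is switched on?**

We study the most favorable classification setting, in which one linear classifier fits all clients. Even here alignment can be destructive, because it penalizes a prediction for improving as well as for deteriorating. Suppose a domain-specific feature raises the confidence on some example. Alignment then pushes back along all features of that example, including the one that transfers across domains. Aggregation cancels the domain-specific progress and keeps the damage.

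Our contributions, all for binary logistic regression with exact gradients, are as follows:

• We prove that SPFL learns every separable dataset when $\eta K(M\rho+\tau)\le1/10$, with no heterogeneity assumption (Theorem 1).

• For even $M$ and $\eta\le1/(1+\rho+\tau)$, we show that this condition is necessary up to a constant factor, and a squared logarithm for tiny weights. Beyond it, GLAM can move the training error from $0$ to $1$ permanently (Theorem 2). A four-point example shows the mechanism (Proposition 1).

• Under the same restrictions, with margin $\gamma\le 1/\sqrt2$ and $\rho+\tau/M\ge1$, the best step size needs $\Theta((\rho+\tau/M)/\gamma^2)$ rounds in the worst case to bring the mean wrong-label probability down to $1/4$. Without GLAM, $O(1/\gamma^2)$ rounds suffice (Corollary 1).

## 2 Related Work

### 2.1 Parallel and Sequential Federated Learning

Li and Lyu [2] prove upper and lower bounds for SFL, building on lower bounds for shuffled SGD [3]. Their local objectives are fixed, so they do not cover teachers that move with the iterates.

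The results we know for separable data are positive. Evron et al. [4] analyze sequential training with a weak penalty in parameter space. Jung et al. [5] prove convergence of cyclic gradient descent with small steps. Crawshaw et al. [6] treat parallel local gradient descent with arbitrary steps.

Our Theorem 1 uses the perceptron argument [7] and the two-phase reasoning of Wu et al. [8]. The new difficulty is that alignment gives some examples negative coefficients. We control these using the fact that, in SPFL, every client occupies every position of a chain.

### 2.2 Alignment and Soft Targets

Distilling from an earlier model on current data goes back to Learning without Forgetting [9]. Federated versions include FedGKD [10], FedNTD [11] and FlashbackCL [12]. Safaryan et al. [13] interpret distillation as partial variance reduction.

The closest negative results concern fixed losses. Squared loss can fail to separate separable data [14], and one-sided losses repair this [15]. Long and Servedio [16] show that label noise can reduce convex-loss minimizers to chance accuracy. We borrow from these works the idea that soft targets make confident examples push backwards.

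Our setting differs in two ways. The labels are clean, and the targets are renewed in every round, so each local objective is minimized at a model no worse on that client's data than a common teacher. Nevertheless the federated limit misclassifies everything. We know of no earlier result of this kind for federated distillation.

## 3 Method

We first define the model and the update rule, and then state the two sides of the threshold. Proofs are in Appendices A–C.

### 3.1 Preliminaries

Client $m\in\{1,\dots,M\}$ holds a finitely supported distribution $\mathcal D_m$ of signed examples $x$ (label times feature), with $\|x\|\le1$. The data have *margin* $\gamma>0$ if some unit vector $v$ satisfies $\langle v,x\rangle\ge\gamma$ for all examples.

Let $\sigma(u)=1/(1+e^{-u})$. A model $w$ gives the correct label probability $\sigma(u)$, where $u=\langle w,x\rangle$. The global loss and the *soft error* are

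$$\mathcal L(w)=\frac1M\sum_m\mathbb E_{\mathcal D_m}\ln(1+e^{-u}),\qquad \mathcal E(w)=\frac1M\sum_m\mathbb E_{\mathcal D_m}\sigma(-u).$$

The training error counts examples with $u\le0$ and is at most $2\mathcal E(w)$.

### 3.2 Sequential Updates with Alignment

The clients sit on a ring. In round $r$, one chain starts at each client from the global model $w_g=w^{(r)}$ and visits $\ell\le M$ consecutive clients. The average of the $M$ endpoints is $w^{(r+1)}$. SPFL is the case $\ell=M$, and PFL is the case $\ell=1$. Write $N=\ell K$ and $\tilde\eta=N\eta$.

A visit consists of $K$ gradient steps on the GLAM loss $\mathcal L_{ce}+\rho\mathcal L_{ag}+\tau\mathcal L_{ap}$ of [1, Eq. (11)], where $\rho,\tau\ge0$. Here $\mathcal L_{ce}$ is the local logistic loss, and $\mathcal L_{ag}$ is the cross-entropy to the predictions of $w_g$. The term $\mathcal L_{ap}$ is half the sum of the two KL divergences to the predictions of $w_p$, the model received at the start of the visit. Equation (10) of [1] prints a minus sign in front of this term; we use the nonnegative penalty that its text describes.

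Let $u_g=\langle w_g,x\rangle$ and $u_p=\langle w_p,x\rangle$. Then $\mathcal L_{ap}=\frac12\mathbb E[(\sigma(u)-\sigma(u_p))(u-u_p)]$. A step is $w\leftarrow w+\eta\,\mathbb E_{\mathcal D_m}[c\,x]$, with coefficient

$$c(u;u_g,u_p)=\sigma(-u)-\rho\big(\sigma(u)-\sigma(u_g)\big)-\tau\psi(u,u_p),\tag{1}$$

$$\psi(u,u_p)=\tfrac12\big[\sigma(u)-\sigma(u_p)+\sigma'(u)(u-u_p)\big].$$

The case $\ell=1$, $\tau=0$ is FedGKD with the latest global model as its only teacher.

### 3.3 Convergence Analysis of SPFL with GLAM

**Theorem 1.** *Suppose the data have margin $\gamma$ and $\eta K(\ell\rho+\tau)\le1/10$. For every initialization and every $R\ge1$,*

$$\frac1R\sum_{r=0}^{R-1}\mathcal E(w^{(r)})\le\Big(2+\frac1{\tilde\eta}\Big)\frac{32\ln(1+\gamma^2\tilde\eta R)+32\eta+4\gamma\|w^{(0)}\|+4}{\gamma^2R}.\tag{2}$$

*Moreover, $w^{(r)}$ has zero training error for all sufficiently large $r$. The ring may change between rounds.*

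When $\rho=\tau=0$ the condition is vacuous. On separable data, SPFL alone therefore needs no restriction on its step size or on the amount of local training.

### 3.4 Failure Above the Threshold

For $\nu>0$ put $\hat\nu=\nu/\ln^2(e+1/\nu)$, and put $\hat 0=0$. This increasing function is comparable to $\nu$ unless $\nu$ is tiny.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $M$ be even and $1\le\ell\le M$, and suppose*

$$\eta(1+\rho+\tau)\le1,\qquad \eta K(\ell\hat\rho+\hat\tau)\ge C_0 .\tag{3}$$

*Then there are separable data in $\mathbb R^2$ on a fixed ring, with three distinct signed examples per client, such that:*

1. *The round map has an attracting fixed point $w^\circ$ with $\langle w^\circ,x\rangle<0$ for every example.*
2. *The iterates converge to $w^\circ$ from an open set that contains $0$ and contains classifiers with zero training error.*
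3. *Both properties survive all sufficiently small perturbations of the examples.*

The instance has two domains that are mirror images of each other. Each signed example can be realized as both $(x,+1)$ and $(-x,-1)$, so no category shift is needed. On the same data, with the same $\eta$ and $K$, switching GLAM off restores zero error by Theorem 1.

Table 1: The threshold on separable data. The last column assumes even $M$, $\eta(1+\rho+\tau)\le1$, and nonzero weights bounded below.

| Method | Always learns if | Can misclassify everything if |
|---|---|---|
| PFL or SPFL, no alignment | any $\eta,K$ | never |
| PFL with alignment | $\eta K(\rho+\tau)\le1/10$ | $\eta K(\rho+\tau)\ge C$ |
| SPFL with GLAM | $\eta K(M\rho+\tau)\le1/10$ | $\eta K(M\rho+\tau)\ge C$ |

The safe weight for the global teacher is $M$ times smaller than for the previous client, because the global teacher stays fixed for a whole chain. For the weights $\rho=1$, $\tau=0.3$ selected in [1], the threshold is $\tilde\eta=\Theta(1)$. Since $L\le1/4$ here, a restriction of the order assumed in [1] is unnecessary without GLAM and necessary with it.

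## 4 A Four-Point Example

With exact local minimization, the failure can be checked by hand, and it occurs however confident the initial model is.

**Proposition 1.** *Let $M$ be even, $0<\rho\le1$ and $\tau=0$, and let every visit minimize its loss exactly. Half of the clients hold $(2,1)$ and $(3,2)$. The others hold $(-2,1)$ and $(-3,2)$. Start from $(0,y_0)$ with $y_0\ge0$. For any sequence of rings, $w^{(r)}$ misclassifies every example whenever $r>y_0/\ln(1+1/\rho)$.*

The examples are left unnormalized because exact minimization is unaffected by their scale.

*Proof.* A client's two examples are linearly independent. Its minimizer therefore makes (1) vanish for both, which gives

$$u=g(u_g),\qquad g(u):=\ln\frac{1+(1+\rho)e^{u}}{\rho}.$$

From $w_g=(0,y)$ the minimizer $(z,y')$ solves $\pm2z+y'=g(y)$ and $\pm3z+2y'=g(2y)$. Each client ends exactly one chain, so the first coordinates cancel. The next global model is $(0,y')$ with

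$$y'=2g(2y)-3g(y).$$

The function $g(u)-u$ is decreasing and exceeds $\ln(1+1/\rho)$. Hence $y\ge0$ implies $y'\le y-\ln(1+1/\rho)$. The function $g$ is increasing, and it is positive because $\rho\le1$. Hence $y\le0$ implies $y'\le-g(y)<0$. ∎

## 5 Communication Cost Analysis

A smaller step size avoids the failure but costs rounds. No choice of $K$ or of $\eta\le 1/(1+\rho+\tau)$ avoids this cost.

**Theorem 3.** *Let $M$ be even and $\gamma\le1/\sqrt2$. There are data with margin $\gamma$ on a fixed ring with the following property. For all hyperparameters with $\eta(1+\rho+\tau)\le1$, the run from $0$ has $\mathcal E(w^{(R)})>1/4$ whenever*

$$R\le\frac1{35\gamma^2}\Big(\rho+\frac\tau\ell+\frac1{\ln(1+2\tilde\eta)}\Big).$$

The proof is in Appendix D. For the converse, take $\tilde\eta=1/(10(1+\rho+\tau/\ell))$. This satisfies both step-size conditions. From $w^{(0)}=0$, the right side of (2) falls below $1/4$ once $\gamma^2\tilde\eta R$ exceeds an absolute constant. We obtain the following.

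**Corollary 1.** *Let $M$ be even, $\gamma\le1/\sqrt2$ and $\rho+\tau/\ell\ge1$. With the best $\eta\le1/(1+\rho+\tau)$, the worst-case number of rounds to reach $\mathcal E\le1/4$ from $0$ is $\Theta((\rho+\tau/\ell)/\gamma^2)$, for every $K$. Without alignment it is $O(1/\gamma^2)$.*

## 6 Conclusion

In separable logistic regression, SPFL learns every dataset at every step size. GLAM preserves this guarantee while $\eta K(M\rho+\tau)$ is small. Under the conditions of Theorem 2, it can instead turn a perfect classifier into one that is always wrong. The cause is the penalty on improved predictions: for the global teacher, removing that part of the penalty restores the guarantee (Remark 1).

# Appendix

## A Technical Lemmas

This section studies a scalar system, which will describe the domain-specific coordinate in Theorem 2. Assume (3) and set

$$s=1+\rho+\tau,\quad \alpha=\frac{1+\rho}s,\quad\theta=10^{-2},\quad\delta=10^{-3},\quad h=\tfrac12-c .$$

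The function $h$ changes sign when all three of its arguments do.

Give each client a sign $e_m\in\{\pm1\}$. Fix $a\in(0,\frac12]$ and put $\eta'=\eta a^2$, so that $\eta's\le1$. Each chain carries a scalar $\zeta$, started at $\zeta_g$. During a visit to client $m$, the variable $\xi=e_m\zeta$ follows

$$\xi_{k+1}=\xi_k+\eta'\big(\theta/2-h(\xi_k;\xi_g,\xi_p)\big),\qquad \xi_0=\xi_p,\quad \xi_g=e_m\zeta_g .\tag{4}$$

All trajectories and derivatives below are evaluated at $\zeta_g=0$.

Define $\xi^*$ by $(1+\rho)(\sigma(\xi^*)-\frac12)=\theta/2$. Then $2\theta\le(1+\rho)\xi^*\le3\theta$. Since $|\sigma''(u)|\le|u|/8$, we have $\sigma'(u)\ge\frac14-\frac{u^2}{16}\ge\frac{1-\delta}4$ on $[-\xi^*,\xi^*]$.

**Lemma 1** (One visit). *Let $|\xi_p|\le\xi^*$ and $D_k=\xi_k-\xi_p$. Then:*

*(a) $\xi_p=\xi_0\le\xi_1\le\dots\le\xi^*$.*

*(b) $(1-\delta)(1-e^{-\eta'sk/4})\,\alpha(\xi^*-\xi_p)\le D_k\le\alpha(\xi^*-\xi_p)/(1-\delta)$.*

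*(c) The derivatives $P_k=\partial\xi_k/\partial\xi_p$ and $Q_k=\partial\xi_k/\partial\xi_g$ are nonnegative, and $P_k+Q_k<1$ for $k\ge1$.*

*Proof.* If $\xi_k\in[\xi_p,\xi^*]$, the mean value theorem turns (4) into

$$\xi_{k+1}=\xi_k+\eta'\big[(1+\rho)b_1(\xi^*-\xi_k)-\tau b_2D_k\big],\qquad b_1,b_2\in\big[\tfrac{1-\delta}4,\tfrac14\big].\tag{5}$$

This is a convex combination of $\xi_k$, $\xi^*$ and $\xi_p$, so the interval is invariant. Equation (5) also gives

$$D_{k+1}\ge\big(1-\tfrac{\eta's}4\big)D_k+\tfrac{\eta's}4(1-\delta)\alpha(\xi^*-\xi_p),$$

$$D_{k+1}\le\big(1-\tfrac{(1-\delta)\eta's}4\big)D_k+\tfrac{\eta's}4\alpha(\xi^*-\xi_p).$$

Induction proves (b). In particular, $\tau D_k\le7\theta$.

With $D=\xi-\xi_p$, the partial derivatives of $h$ are

$$h_1=s\sigma'(\xi)+\tfrac\tau2\sigma''(\xi)D,\qquad h_2=-\tfrac\rho4,\qquad h_3=-\tfrac\tau2\big(\sigma'(\xi)+\sigma'(\xi_p)\big).$$

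On the interval, $h_1\le s$, so the step map is nondecreasing. Since $\xi_1\ge\xi_0$, part (a) follows.

Next, $P_{k+1}=(1-\eta'h_1)P_k-\eta'h_3$ and $Q_{k+1}=(1-\eta'h_1)Q_k-\eta'h_2$, with $P_0=1$ and $Q_0=0$. Both sequences are therefore nonnegative. The quantity $Z_k=1-P_k-Q_k$ satisfies $Z_0=0$ and

$$Z_{k+1}=(1-\eta'h_1)Z_k+\eta'(h_1+h_2+h_3).$$

Along the trajectory,

$$\begin{aligned}h_1+h_2+h_3&=\sigma'(\xi)-\rho\big(\tfrac14-\sigma'(\xi)\big)+\tfrac\tau2\big[\sigma'(\xi)-\sigma'(\xi_p)+\sigma''(\xi)D\big]\\&\ge\tfrac{1-\delta}4-\tfrac{9\theta^2}{16}-\tfrac{21\theta^2}8>0 .\end{aligned}$$

This proves (c). ∎

By (a), the hypothesis $|\xi_p|\le\xi^*$ holds at every visit of every chain. We use two sign patterns. The *alternating* pattern is $e_m=(-1)^m$. The *block* pattern has $e_m=1$ exactly for $m\le M/2$.

**Lemma 2** (A negative mean coefficient). *If $C_0$ is large enough, one of the two patterns and some $B\ge1$ have the following property. With $a=1/(2B)$, the average of $c(B\xi;0,B\xi_p)$ over all $MN$ steps of a round is negative.*

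*Proof.* The coefficient in question is

$$c=\tfrac12-(1+\rho)\big(\sigma(B\xi)-\tfrac12\big)-\tau\psi(B\xi,B\xi_p),\tag{6}$$

and $\psi\ge0$ by Lemma 1(a).

We begin with two facts about the alternating pattern. Let $F$ map $\xi_p$ to $\xi_K$, and put $\bar\xi=F(0)\le\alpha\xi^*/(1-\delta)$. By Lemma 1(c), $F$ is nondecreasing and 1-Lipschitz, so it maps $[-\bar\xi,0]$ into $[0,\bar\xi]$. The next visit starts from $-F(\xi_p)$. Hence, at every step,

$$-\bar\xi\le\xi_p\le0,\qquad|\xi|\le\bar\xi .\tag{7}$$

Call step $k$ of a visit *late* if $k\ge30/(\eta's)$. All but a fraction $31/(\eta'sK)$ of the steps are late. At late steps, Lemma 1(b) gives

$$\xi-\xi_p\ge(1-2\delta)\,\alpha(\xi^*-\xi_p).\tag{8}$$

Let $C_1\ge1$ be a large absolute constant, to be fixed below.

*Case 1: $\eta K\hat\tau\ge C_1$ and $\alpha<1/21$.* Use the alternating pattern and $B=10/((1+\rho)\xi^*)\in[1,500]$. By (7), $|B\xi|$ and $|B\xi_p|$ are at most $10.1/s<1/2$. In this range $\sigma'\ge0.23$. Equation (6) gives $c\le1-\tau\psi\le1$ at all steps.

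At late steps, (8) gives $\tau\psi\ge0.23\cdot9.9\,\tau/s\ge2$, so $c\le-1$. The other steps form a fraction at most $124B^2/C_1$. This is below $1/2$ for large $C_1$, which settles the case.

In the two remaining cases we choose $\nu\ge\rho$ and $T$, and prove the following for every $a\in(0,\frac12]$:

$(*)$ *Outside a fraction $C_2/(a^2(1+\rho)T)$ of the steps, $\xi\ge\xi^*/500$ and $c\le\frac12-(1+\nu)(\sigma(B\xi)-\frac12)$.*

*Case 2: $\eta K\hat\tau\ge C_1$ and $\alpha\ge1/21$.* Use the alternating pattern, $\nu=\rho+\tau/2$ and $T=\eta K$. At late steps, (7), (8) and $\bar\xi\le(1+2\delta)\alpha\xi^*$ give

$$\xi\ge\alpha\xi^*\big[\alpha(1-4\delta^2)-4\delta\big]\ge\xi^*/500 .$$

Since $\xi_p\le0$, we also have $\psi\ge\frac12(\sigma(B\xi)-\frac12)$. Thus $(*)$ holds with $C_2=31$. Moreover $T\hat\nu\ge T\hat\tau/8\ge C_1/8$.

*Case 3: $\eta K\hat\tau<C_1$.* Use the block pattern, $\nu=\rho$ and $T=\tilde\eta$. Then $T\hat\nu\ge C_0-C_1$. Call a step *low* if $\xi<\xi^*/2$. We claim that a visit with $j$ low steps raises $\xi$ by at least

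$$j\eta'(1+\rho)\xi^*/(24C_1).$$

If $\tau D_k\le(1+\rho)\xi^*/4$ throughout the visit, then by (5) each low step gains at least $\eta'(1+\rho)\xi^*/20$. Otherwise $\tau>1/8$, because $D_k\le2\xi^*$. Then $\eta K\tau\le6C_1$, and the visit gains more than $(1+\rho)\xi^*/(4\tau)$. The claim follows in both situations.

A chain contains at most three runs of clients with equal sign, and $\xi$ rises by at most $2\xi^*$ in a run. So a chain has at most $144C_1/(\eta'(1+\rho))$ low steps. By (6), statement $(*)$ holds with $C_2=144C_1$.

*Conclusion of Cases 2 and 3.* Take $B=500\ln(1+8/\nu)/\xi^*$. We have $B\ge1$, because $1+\nu\le21(1+\rho)$ and $(1+\nu)\ln(1+8/\nu)\ge1$.

At the steps covered by $(*)$, we have $\sigma(B\xi)-\frac12\ge2/(\nu+4)$. Therefore

$$c\le-\frac{3\nu}{2(\nu+4)}\le-0.3\min\{1,\nu\}.$$

At every step, (6) gives $c\le\frac12+(1+\nu)\min\{\frac12,\frac{1000}\nu\}\le1001$.

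Using $\xi^*\ge2\theta/(1+\rho)$, the exceptional fraction in $(*)$ is at most

$$\frac{C\,C_2(1+\nu)\ln^2(1+8/\nu)}T\le\frac{C'C_2\min\{1,\nu\}}{T\hat\nu},$$

where $C$ and $C'$ are absolute. Choose $C_1$ so that Case 1 works and this bound is at most $10^{-4}\min\{1,\nu\}$ in Case 2. Then choose $C_0$ so that the same bound holds in Case 3. The average of $c$ is then negative. ∎

## B Proof of Theorem 1

Put $\chi=\rho\tilde\eta+\tau\eta K\le1/10$. Write $p$, $p_g$, $p_p$ for $\sigma(-u)$, $\sigma(-u_g)$, $\sigma(-u_p)$.

### B.1 Bounding one coefficient

We show by induction along a chain that $|c|\le2$. Suppose this holds before step $j$ of the chain, which is step $k$ of its visit (both counted from $0$). Then $|u-u_g|\le2\eta j\le2\tilde\eta$ and $|u-u_p|\le2\eta k\le2\eta K$. Since $\sigma'\le1/4$, we get $|c-p|\le\chi/2$. This closes the induction. It also shows that $c\ge0$ whenever $u\le0$.

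Rewrite (1) as

$$c=p+\rho(p-p_g)+\tfrac\tau2(p-p_p)-\tfrac\tau2p(1-p)(u-u_p).$$

The function $\ln\sigma(-u)$ is 1-Lipschitz. Hence $-p_g\min\{1,|u-u_g|\}\le p-p_g\le p|u-u_g|$, and likewise for $p_p$. It follows that

$$(1-\chi)p-n\le c\le(1+2\chi)p,\tag{9}$$

where $n=\rho\min\{1,2\tilde\eta\}p_g+\frac\tau2\min\{1,2\eta K\}p_p$.

### B.2 Summing over the starting clients

Fix an example of one client, and let $\sum$ run over all steps of the round that use it. Across the chains, these steps take each position $j=0,\dots,N-1$ exactly once. Therefore

$$\sum p\ge p_g\sum_{j<N}e^{-2\eta j}\ge\frac{Np_g}{1+2\tilde\eta}.\tag{10}$$

In the same way, the sum of $p$ over one visit is at least $Kp_p/(1+2\eta K)$. Since $\min\{1,t\}(1+t)\le2t$, these two bounds give $\sum n\le4\chi\sum p$. By (9),

$$\sum c\ge\tfrac12\sum p,\qquad\sum|c|\le2\sum p.\tag{11}$$

### B.3 Finding the recursion

Let $A_r=\frac\eta M\sum_m\mathbb E_{\mathcal D_m}\sum p$ in round $r$. By (10) and (11),

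$$A_r\ge\frac{\tilde\eta\,\mathcal E(w^{(r)})}{1+2\tilde\eta},\qquad\langle v,w^{(r+1)}-w^{(r)}\rangle\ge\frac{\gamma A_r}2 .\tag{12}$$

Put $\Lambda=\ln(1+\gamma^2\tilde\eta R)$. One step raises $\|w\|^2$ by at most $2\eta\mathbb E[cu]+2\eta^2\mathbb E|c|$. Section B.1 and the bound $p\le e^{-u}$ give

$$cu\le2p\max\{u,0\}\le2\Lambda p+2e^{-\Lambda-1}.$$

Sum over each chain, then use (11) and convexity of the squared norm:

$$\|w^{(r+1)}\|^2\le\|w^{(r)}\|^2+4(\Lambda+\eta)A_r+2\tilde\eta e^{-\Lambda}.$$

Let $A=\sum_{r<R}A_r$. By (12), $\gamma A/2\le\|w^{(R)}\|+\|w^{(0)}\|$. Hence

$$\gamma^2A^2/4\le4\|w^{(0)}\|^2+8(\Lambda+\eta)A+4/\gamma^2 .$$

Solving gives $\gamma^2A\le32(\Lambda+\eta)+4\gamma\|w^{(0)}\|+4$. Together with (12), this proves (2).

### B.4 Zero error from some round on

Here constants may depend on the data and the hyperparameters. Let $\bar p$ be the largest value of $p_g$ over all examples at a global model $w$.

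As $\bar p\to0$, induction over the $N$ steps shows that every chain stays within $O(\bar p)$ of $w$ and that $c=p_g(1+O(\bar p))$. The next global model is therefore $w^+=w-\tilde\eta\nabla\mathcal L(w)+O(\bar p^2)$. The Hessian of $\mathcal L$ is $O(\bar p)$ between $w$ and $w^+$, so

$$\mathcal L(w^+)\le\mathcal L(w)-\tilde\eta\|\nabla\mathcal L(w)\|^2+O(\bar p^3).$$

We have $\|\nabla\mathcal L(w)\|\ge\gamma\mathcal E(w)=\Omega(\bar p)$ and $\bar p=O(\mathcal L(w))$. A sufficiently low sublevel set of $\mathcal L$ is thus invariant, and it contains only classifiers with zero error. By (2), $\mathcal E(w^{(r)})\to0$ along a subsequence. The loss tends to zero along the same subsequence, so the iterates enter this set. ∎

**Remark 1.** Let $\tau=0$, and apply the global penalty only where the student is worse than the teacher. Then $c=p+\rho\max\{p-p_g,0\}\in[p,(1+\rho)p]$. This gives (10) and (11) directly, with constants depending on $\rho$. Sections B.3 and B.4 then yield eventual zero error for all $\eta$, $K$ and $\rho$.

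## C Proof of Theorem 2

### C.1 The instance

Take the signs $e_m$ and the numbers $B$ and $a=1/(2B)$ from Lemma 2. For $\beta\in(0,1)$ and small $\omega,\varepsilon>0$, client $m$ holds

$$x_\pm=(\pm e_ma,\ \beta\omega\varepsilon)\quad\text{with probability }(1-\omega)\tfrac{1\pm\theta}2,$$

$$x_0=(e_m/2,\ \varepsilon)\quad\text{with probability }\omega .$$

The examples lie in the unit ball and are separated by $(0,1)$.

Write $w=(z,y)$, $\zeta=az$ and $t=\varepsilon y$. The values of $u$ on the three examples are $\pm e_m\zeta+\beta\omega t$ and $e_mB\zeta+t$. If $c_\pm$ and $c_0$ are their coefficients, a step reads

$$\zeta\leftarrow\zeta+\eta'e_m\Big[(1-\omega)\tfrac{(1+\theta)c_+-(1-\theta)c_-}2+\omega Bc_0\Big],$$

$$t\leftarrow t+\eta\varepsilon^2\omega\Big[\beta(1-\omega)\tfrac{(1+\theta)c_++(1-\theta)c_-}2+c_0\Big].$$

These formulas are smooth in $(\omega,\varepsilon)$, including at $(0,0)$. At that point $t$ is frozen and $c_\pm=\frac12\mp h$. The first bracket equals $\theta/2-h$, so $\zeta$ follows (4).

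### C.2 Dynamics on the axis

Shifting the ring by $1$ (alternating pattern) or by $M/2$ (block pattern) flips all signs and permutes the chains. The round map therefore commutes with $\zeta\mapsto-\zeta$ and preserves the axis $\zeta=0$. On this axis it has the form

$$t\mapsto t+\tilde\eta\varepsilon^2\omega\,\Psi_{\omega,\varepsilon}(t),\tag{13}$$

where $\Psi$ is jointly smooth and

$$\Psi_{0,0}(t)=\beta\kappa+\bar c(t),\qquad\kappa=\operatorname{avg}\big(\tfrac12-\theta h\big),\qquad\bar c(t)=\operatorname{avg}\,c(t+B\xi;\,t,\,t+B\xi_p).$$

The averages run over the $MN$ steps of the scalar system.

Lemma 1(a) gives $h\le\theta/2$, so $\kappa>0$. Lemma 2 gives $\bar c(0)<0$. By (1), $\bar c(t)\to1$ as $t\to-\infty$.

By Sard's theorem, we can fix a small $\beta>0$ such that $\Psi_{0,0}(0)<0$ and $-\beta\kappa$ is a regular value of $\bar c$. Let $t^*$ be the largest negative zero of $\Psi_{0,0}$. Then $\Psi_{0,0}'(t^*)<0$, and $\Psi_{0,0}<0$ on $(t^*,t_1]$ for some $t_1>0$.

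For small $\omega,\varepsilon>0$, the function $\Psi_{\omega,\varepsilon}$ is $C^1$-close to $\Psi_{0,0}$ on compact intervals. It therefore has a zero $t^\circ<0$ near $t^*$ with negative derivative, and it is negative on $(t^\circ,t_1]$. The map (13) is also increasing on this interval. Every orbit that starts in $[t^\circ,t_1]$ thus decreases to $t^\circ$.

Set $w^\circ=(0,t^\circ/\varepsilon)$. Every example has a positive second coordinate, so $w^\circ$ misclassifies all of them. The starting value $t=0$ is the zero model, and every $t\in(0,t_1]$ gives a perfect classifier.

### C.3 Stability

By the reflection symmetry, the Jacobian of the round map at $w^\circ$ is diagonal. Its $t$-entry is $1+\tilde\eta\varepsilon^2\omega\Psi'_{\omega,\varepsilon}(t^\circ)\in(0,1)$.

For the $\zeta$-entry, first set $\omega=\varepsilon=0$. Along a chain, $J=\partial\zeta/\partial\zeta_g$ starts at $1$, and each visit replaces it by $P_KJ+Q_K$. By Lemma 1(c), its final value lies in $[0,1)$, and so does the average over chains. By continuity, this entry lies in $(-1,1)$ for small $\omega$ and $\varepsilon$.

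Hence $w^\circ$ is attracting. Its basin is open and contains the segment of Section C.2. This proves parts 1 and 2.

For part 3, choose a closed ball around $w^\circ$ on which the round map is a strict contraction and every model misclassifies every example. Each of the starting points above has a neighborhood that enters the interior of this ball after finitely many rounds. These properties, together with separability and perfect classification at $t>0$, are preserved by small changes of the examples. ∎

## D Proof of Theorem 3

Give the first $M/2$ clients the single example $x_+=(\sqrt{1-\gamma^2},\gamma)$. Give the others $x_-=(-\sqrt{1-\gamma^2},\gamma)$. Then $\langle x_+,x_-\rangle=-q$, where $q=1-2\gamma^2\in[0,1)$.

By symmetry every global model has the form $(0,y)$, so both examples have $u_g=\gamma y$. Assume inductively that $u_g\ge0$. As before, $s=1+\rho+\tau$.

### D.1 One visit

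The active example evolves by $u^+=u+\eta c$. Define the decreasing, $(s/4)$-Lipschitz functions

$$f(u)=\sigma(-u)-\rho\big(\sigma(u)-\sigma(u_g)\big),\qquad\bar f(u)=f(u)-\tfrac\tau2\big(\sigma(u)-\sigma(u_p)\big).$$

Suppose $f(u_p)\ge0$. We claim that $u\ge u_p$ and $\bar f(u)\ge0$ throughout the visit. Indeed, for $u\ge u_p$,

$$f(u_p)-\tfrac s4(u-u_p)\le c\le\bar f(u).$$

Since $\eta s\le1$, the left inequality gives $u^+\ge u_p$. The right one gives $\bar f(u^+)\ge(1-\eta s/4)\bar f(u)\ge0$.

Over the visit, the other example's value changes by $-q(u-u_p)\le0$. Since $f(u_g)>0$, the hypothesis $f\ge0$ holds for both examples after every visit.

### D.2 Bounding the progress of a chain

After every visit, both examples satisfy

$$u-u_g\le\Delta:=\min\{2/\rho,\ 4\ell/\tau,\ \ln(1+2\tilde\eta)\},$$

where a quotient by zero is read as $\infty$. We check the three bounds in turn.

- The inequality $f(u)\ge0$ rearranges to $e^{u-u_g}\le1+(1+e^{-u_g})/\rho\le1+2/\rho$.
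- Let $u'=\max\{u_p,u_g\}$. If $u\ge u'$, then $\bar f(u)\ge0$ gives $\sigma(-u)\ge\frac\tau2(\sigma(u)-\sigma(u'))$. The same rearrangement yields $u-u'\le4/\tau$. There are $\ell$ visits.
- Let $\bar u=\max\{u,u_g\}$. The map $u\mapsto u+\eta f(u)$ is increasing, so $u^+\le\bar u+\eta e^{-\bar u}$. Hence $e^{\bar u-u_g}$ grows by at most $2\eta$ per step. There are $N$ steps.

The displacement of a chain is $\lambda_+x_++\lambda_-x_-$ with $\lambda_\pm\ge0$. The bound above says that $\lambda_\pm-q\lambda_\mp\le\Delta$.

A chain has at most three runs of identical clients. At the ends of these runs, the active coefficient is at most $\Delta$, $2\Delta$ and $3\Delta$ respectively. Thus $\lambda_++\lambda_-\le5\Delta$.

In each round, $u_g$ therefore increases by an amount in $[0,5\gamma^2\Delta]$, which closes the induction. For $R\le1/(5\gamma^2\Delta)$ we obtain $\mathcal E(w^{(R)})\ge\sigma(-1)>1/4$. Finally, $\rho+\tau/\ell+1/\ln(1+2\tilde\eta)\le7/\Delta$. ∎

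## E Limitation

Our results are worst-case statements for binary linear models with exact gradients and constant hyperparameters. They do not contradict the empirical gains reported in [1] for deep networks.

The constant $C_0$ produced by our proof is very large. The instance in Theorem 2 depends on the hyperparameters, and its margin is small and not estimated. At its fixed point, most examples are misclassified with low confidence. Proposition 1 has a constant margin, but it assumes exact local minimization and $\tau=0$.

Theorems 2 and 3 use an even number of clients and an adversarial fixed ring. We leave open the threshold for rings redrawn in every round, and whether the logarithm in (3) is needed.
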